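\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}^1_{\mu,L}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Spirals for Monotone and Adaptive Momentum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone variants of accelerated methods, such as \texttt{M-NAG}, and adaptive choices of step size and momentum often speed up convergence. We ask whether they can improve the worst-case linear rate on smooth strongly convex functions. Consider any family of finite-memory linear gradient recursions, parametrized continuously by a compact convex set. Let the parameter be updated by any continuous rule that is invariant under scaling and orthogonal maps. The rule may know the entire objective. We prove that, in the worst case over dimensions, objectives and initial states, the adaptive method has no better linear rate than constant parameters. If all members of the family converge on a common isotropic quadratic in the class, this remains true after adding any safeguard that waits for an increase in the objective, the gradient norm, or another invariant homogeneous measure of error. In particular, no such rule or safeguard accelerates the heavy-ball method. The proof builds nearly worst-case trajectories that are exact spirals and applies Brouwer's theorem. For the heavy-ball and Nesterov methods with constant momentum below the critical value, the result on objective and gradient-norm safeguards also holds when starting from rest. Finally, the scheme \texttt{M-NAG-SC} proposed by Fu and Shi has no uniform linear rate better than that of gradient descent.
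\end{abstract}

\section{Introduction}
\label{sec: intro}

Many computational tasks in statistics, imaging and machine learning reduce to the problem
\[
\min_{x\in\R^d} f(x),
\]
in a dimension so large that only gradient-based methods are affordable. Throughout this paper, $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0<\mu<L$.

Two classical methods add momentum to gradient descent. The heavy-ball method of \citet{polyak} is
\begin{equation}
\label{eqn: hb}
y_{k+1}=y_k-\alpha\nabla f(y_k)+\beta(y_k-y_{k-1}),
\end{equation}
and the accelerated gradient method (\texttt{NAG}) of \citet{nesterov83} is
\begin{equation}
\label{eqn: nag}
x_{k+1}=y_k-s\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k).
\end{equation}
Both may increase the objective. \citet{beck} prevented this by a comparison step:
\begin{equation}
\label{eqn: mnag}
\left\{
\begin{aligned}
z_k&=y_k-s\nabla f(y_k),\\
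x_{k+1}&=z_k\ \text{ if } f(z_k)\le f(x_k),\qquad x_{k+1}=x_k\ \text{ otherwise},\\
y_{k+1}&=x_{k+1}+\beta_k(x_{k+1}-x_k)+\gamma_k(z_k-x_{k+1}).
\end{aligned}
\right.
\end{equation}
The choice $\beta_k=\frac{k}{k+r+1}$, $\gamma_k=\frac{k+r}{k+r+1}$ gives \texttt{M-NAG}, whose linear convergence was proved by \citet{fushi} with a Lyapunov function that has no kinetic energy. They also proposed \texttt{M-NAG-SC}, with $\beta_k=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}$ and $\gamma_k=1$, and asked whether it is accelerated.

Their analysis gives the same bound with and without the comparison step, although the monotone method is faster in their experiment. Restarts, adaptive step sizes and nonlinear conjugate gradients show a similar gap: reacting to the trajectory helps in practice, and the guarantees seldom reflect it. This leads to the following question.

\begin{tcolorbox}
\begin{itemize}
\item Can enforcing monotonicity, or adapting the coefficients, give a better worst-case linear rate than the same recursion with well-chosen constant coefficients?
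\end{itemize}
\end{tcolorbox}

\subsection{Two key observations}

\subsubsection{Slow convergence needs no oscillation in the error}

Suppose that, for some $\rho\in(0,1)$ and some orthogonal matrix $U$,
\begin{equation}
\label{eqn: self-similar}
f(\rho Ux)=\rho^2f(x)\quad\text{for all }x,\qquad y_k=(\rho U)^ky_0 .
\end{equation}
Along this spiral, the objective, the squared gradient norm and the kinetic energy are all multiplied by exactly $\rho^2$ at each step. No comparison of consecutive errors ever fails. We show that a recursion with constant coefficients has such a trajectory for every $\rho<1$ from its rate on one quadratic up to, but excluding, its worst-case rate. These spirals live in finite dimension and persist when the coefficients are perturbed.

\subsubsection{Adaptation can stand still on a spiral}

Up to scaling and rotation, \eqref{eqn: self-similar} looks the same at every iteration. An invariant adaptive rule therefore sees the same picture at every step. Given coefficients $\theta$, build a slow spiral for $\theta$ and ask the rule which coefficients it would use there. A fixed point of this map is a slow run of the adaptive method. The persistence of spirals lets us join them into continuous families, to which Brouwer's theorem applies.

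\subsection{Overview of contributions}

\begin{itemize}
\item[(\textbf{I})] We answer the question in the negative for every continuous family of finite-memory linear recursions over a compact convex parameter set, and every continuous invariant rule (Theorems~\ref{thm: lock} and~\ref{thm: main}). The worst case includes the initial state. Monotonicity safeguards of any kind are covered when the family converges on a common isotropic quadratic. The hard instance is a single function in finite dimension, and it is slow for all time.

\item[(\textbf{II})] For affine families, a rate certified by a one-step Lyapunov function that is continuous, invariant and convex in the newest iterate can be approached with constant coefficients. This holds even if the certified rule is discontinuous (Corollary~\ref{cor: lyapunov}).

\item[(\textbf{III})] We extend the non-acceleration of the heavy-ball method to all the rules and safeguards in (\textbf{I}). We also extend it to a broad class of nonlinear conjugate gradient methods with exact line search and arbitrary initial direction (Corollaries~\ref{cor: hb} and~\ref{cor: cg}).

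\item[(\textbf{IV})] For \eqref{eqn: hb} and \eqref{eqn: nag} with constant subcritical momentum, the usual monotonicity tests do not help even from rest (Corollary~\ref{cor: rest}). They can also do harm: \texttt{M-NAG-SC} has no accelerated bound that is uniform over the class (Proposition~\ref{prop: sc}).
\end{itemize}

\subsection{Related works and organization}

Linear convergence of \texttt{NAG} without knowledge of $\mu$ was proved by \citet{lishiyuan} and \citet{bao23}. \citet{fushi} extended it to the monotone methods, and \citet{wang} improved the constants. Restart tests are studied by \citet{odonoghue} and \citet{giselsson}, and the nonoccurrence of gradient restart by \citet{bao26}. These works concern particular algorithms.

For constant coefficients, \citet{lessard} analyzed rates with the multipliers of \citet{zames} and found a cycle of the heavy-ball method. Noncausal multipliers for rates appear in \citet{freeman}. \citet{kharitenko} showed that the multiplier test for stability is exact when the dimension is unrestricted. \citet{goujaud} used planar cycles to prove that no constant tuning accelerates the heavy-ball method. Closest to our Section~\ref{sec: spiral}, \citet{pokutta} study the exact asymptotic rate of Nesterov's method through geometrically scaled trajectories built from a probability measure. The reduction of the interpolation conditions of \citet{taylor} to one scalar lying between two families of bounds, which we use in Lemma~\ref{lem: realize}, appears in their work. Our Theorem~\ref{thm: spiral} uses the duality between multipliers and trajectories from this literature, and the factorization argument of Zames and Falb. What it adds is a strictly feasible spiral at every intermediate rate, for every recursion. This is what the passage to adaptive methods requires.

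Slow examples for particular conjugate gradient formulas go back to \citet{nemirovski}; see also \citet{dasgupta}. \citet{drori} convert performance bounds for subspace searches into methods with predetermined coefficients, and Corollary~\ref{cor: lyapunov} is in a similar spirit. We know of no earlier lower bound that compares all continuous rules in a family with its constant coefficients.

Section~\ref{sec: prelim} gives the definitions. Section~\ref{sec: spiral} constructs spirals for constant coefficients. Section~\ref{sec: adaptive} proves the main theorem and its consequences. Section~\ref{sec: rest} treats the start from rest, and Section~\ref{sec: conclusion} concludes.

\section{Preliminaries}
\label{sec: prelim}

Let $\cS(\R^d)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, normalized so that the minimizer is $0$ and the minimum is $0$. We give it the topology of locally uniform convergence, under which gradients also converge locally uniformly. Write $q_\lambda(y)=\frac\lambda2\|y\|^2$. A \emph{similarity} is a map $T=cO$ with $c>0$ and $O$ orthogonal. It acts on functions by $f_T(x)=c^2f(T^{-1}x)$ and preserves the class. We identify $\C^J$ with $\R^{2J}$, with its real inner product.

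For a point $y$ and a vector $g$, which stands for the gradient at $y$, we always write
\begin{equation}
\label{eqn: uw}
u=g-\mu y,\qquad w=Ly-g,\qquad\text{so that}\qquad u+w=(L-\mu)y .
\end{equation}
Let $f\in\cS(\R^d)$ and $g=\nabla f(y)$. The function $F=f-q_\mu$ is convex and $(L-\mu)$-smooth, so $F(y')\ge F(y)+\ip{u}{y'-y}+\frac{\|u'-u\|^2}{2(L-\mu)}$. In terms of $H(y)=(L-\mu)F(y)-\frac12\|u\|^2$, this reads
\begin{equation}
\label{eqn: fundamental}
H(y')\ge H(y)+\ip{u}{w'-w}.
\end{equation}
Taking $y=0$ or $y'=0$ gives $0\le H(y)\le\ip uw$. The following converse is standard.

\begin{lemma}
\label{lem: envelope}
Let $h:\R^d\to\R$ be convex with $h\ge h(0)=0$, and set
\[
f^h(y)=q_\mu(y)+\frac1{L-\mu}\min_{v}\Big\{h(v)+\frac12\|(L-\mu)y-v\|^2\Big\}.
\]
Then $f^h\in\cS(\R^d)$, and $\nabla f^h(y)=g$ whenever $u\in\partial h(w)$. The map $h\mapsto f^h$ commutes with similarities and is continuous for locally uniform convergence.
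\end{lemma}

\begin{proof}
The minimum is the Moreau envelope of $h$ at $(L-\mu)y$. The envelope is convex and $1$-smooth, and its gradient there is $(L-\mu)y-v$, where $v$ is the minimizer. If $u\in\partial h(w)$, then $v=w$ by \eqref{eqn: uw}. Equivariance follows by a change of variables, and continuity from the bound $\|v\|\le(L-\mu)\|y\|$.
\end{proof}

\begin{defn}[Linear recursion]
A linear recursion with memory $m$ is
\begin{equation}
\label{eqn: recursion}
y_{k+1}=\sum_{i=0}^{m-1}\big(a_iy_{k-i}-b_ig_{k-i}\big),\qquad g_k=\nabla f(y_k),
\end{equation}
with real coefficients and $\sum_i a_i=1$. Its state is $Y_k=(y_k,\dots,y_{k-m+1})$. Its \emph{uniform rate} $R$ is the infimum of all $\rho>0$ for which there is a constant $C$ with
\[
\|y_k\|\le C\rho^k\max_{0\le i<m}\|y_i\|
\]
for all $k\ge0$, all $d$, all $f\in\cS(\R^d)$ and all $y_0,\dots,y_{m-1}$.
\end{defn}

Both \eqref{eqn: hb} and \eqref{eqn: nag} with constant momentum have this form, with $m=2$. Put
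\[
P(z)=z^m-\sum_{i}a_iz^{m-1-i},\qquad Q(z)=\sum_ib_iz^{m-1-i},\qquad \chi_\lambda=P+\lambda Q .
\]
With the forward shift $(Ey)_k=y_{k+1}$, the recursion is $P(E)y+Q(E)g=0$, or equivalently
\begin{equation}
\label{eqn: recursion-uw}
\chi_\mu(E)w+\chi_L(E)u=0 .
\end{equation}
Its rate on $q_\lambda$ is the largest modulus $R_\lambda$ of a root of $\chi_\lambda$.

A \emph{family} consists of recursions whose coefficients depend continuously on a parameter $\theta$ in a nonempty compact convex subset $\Theta$ of a Euclidean space. The parameter may include auxiliary variables that do not affect the coefficients. We set
\[
R_\star=\min\Big\{1,\ \inf_{\theta\in\Theta}R(\theta)\Big\}.
\]
Our statements on safeguards use the following assumption:
\begin{equation}
\label{eqn: H}
\text{there is }\lambda\in(\mu,L)\text{ such that }R_\lambda(\theta)<1\text{ for all }\theta\in\Theta. \tag{A}
\end{equation}
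By compactness, convergence of all members on $q_\mu$ or on $q_L$ implies \eqref{eqn: H}. For example, \eqref{eqn: H} allows gradient descent with any compact interval of step sizes in $(0,2/\mu)$.

\begin{defn}[Adaptive rule]
\label{defn: rule}
An adaptive rule is, in each dimension, a continuous map $\Psi(\theta,f,Y)\in\Theta$, defined for states with nonzero entries, such that
\[
\Psi(\theta,f_T,TY)=\Psi(\theta,f,Y)\quad\text{for every similarity }T.
\]
The adaptive method sets $\theta_k=\Psi(\theta_{k-1},f,Y_k)$ and applies \eqref{eqn: recursion} with the coefficients of $\theta_k$.
\end{defn}

Since the rule receives $f$ itself, it may use $\mu$, $L$, the minimizer, or exact line searches.

\begin{defn}[Safeguard]
A \emph{monitor} is a function $\mathcal V(\theta,f,Y)\ge0$ such that $\mathcal V(\theta,f_T,TY)=c^2\mathcal V(\theta,f,Y)$ for every similarity $T=cO$. A \emph{safeguarded version} of a method is any algorithm that follows the method as long as no monitor has increased between consecutive iterations. After an increase, it is unrestricted.
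\end{defn}

Examples of monitors are $f(y_k)$, $f(y_k-sg_k)$, $\|g_k\|^2$, $\|y_k\|^2$, $\|y_k-y_{k-1}\|^2$ and their nonnegative combinations. Thus \eqref{eqn: mnag} is a safeguarded version of \eqref{eqn: nag} for every choice of $\gamma_k$, and so is function-value restart.

The \emph{worst-case rate} of an algorithm is the supremum of $\limsup_k\|y_k\|^{1/k}$ over all dimensions, all $f\in\cS(\R^d)$, and all initial states and initial parameters. For a linear recursion it is at most $R$.

\section{Spiral analysis for constant coefficients}
\label{sec: spiral}

We first give a condition under which a spiral comes from a function in the class. We then show that the condition can be met at every intermediate rate.

\subsection{The construction of a self-similar objective}

A \emph{spiral} is a tuple $\sigma=(\rho,U,y_0,g_0)$, where $\rho\in(0,1)$, $U$ is a diagonal unitary matrix on $\C^J$, and $y_0,g_0\in\C^J$. For $k\in\Z$, put $y_k=(\rho U)^ky_0$ and $g_k=(\rho U)^kg_0$. Let $\mathcal N=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. Terms containing $\rho^\infty$ are zero, and $u_\infty=w_\infty=0$. For $n,l\in\mathcal N$, define
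\[
\overline h_n=\frac{\ip{u_0}{w_0-w_n}}{1-\rho^{2n}},\qquad
\underline h_l=\frac{\ip{u_l}{w_0-w_l}}{1-\rho^{2l}},\qquad
M_{n,l}(\xi)=\frac{1-\rho^n\xi^n}{1-\rho^{2n}}-\frac{\rho^l\xi^{-l}-\rho^{2l}}{1-\rho^{2l}} .
\]
The \emph{margin} of the spiral is
\begin{equation}
\label{eqn: margin}
\delta(\sigma)=\min_n\overline h_n-\max_l\underline h_l=\min_{n,l}\ip{u_0}{M_{n,l}(U)w_0}.
\end{equation}
It is continuous in $\sigma$, because $\mathcal N^2$ is compact. If it is positive, then $\ip{u_0}{w_0}>0$, and hence $y_0\ne0$. For $|\xi|=1$ we have
\begin{equation}
\label{eqn: positive}
\re M_{n,l}(\xi)\ge\frac1{1+\rho^n}-\frac{\rho^l}{1+\rho^l}\ge\frac{1-\rho}{1+\rho}.
\end{equation}
Two properties follow from \eqref{eqn: margin} and \eqref{eqn: positive}.
\begin{itemize}
\item[(\textbf{a})] If $g_0=\lambda y_0\ne0$ with $\lambda\in(\mu,L)$, then $\delta(\sigma)>0$.
\item[(\textbf{b})] Take spirals $\sigma_j$ with a common $\rho$, and multiply their vectors by real weights $\omega_j$. Their orthogonal direct sum has margin at least $\sum_j\omega_j^2\delta(\sigma_j)$.
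\end{itemize}

\begin{lemma}
\label{lem: realize}
To every spiral with positive margin one can assign $f_\sigma\in\cS(\R^{2J})$ such that
\[
\nabla f_\sigma(y_k)=g_k\quad(k\in\Z),\qquad f_\sigma(\rho Ux)=\rho^2f_\sigma(x).
\]
The function $f_\sigma$ is determined by $\rho$ and the sequences $(y_k,g_k)$. It depends continuously on $\sigma$, and the assignment commutes with permutations of the complex coordinates.
\end{lemma}

\begin{proof}
Let $h_0=\frac12(\min_n\overline h_n+\max_l\underline h_l)$ and $h_k=\rho^{2k}h_0$. Define
\begin{equation}
\label{eqn: pieces}
\ell_k(v)=h_k+\ip{u_k}{v-w_k},\qquad h=\sup_{k}\ell_k .
\end{equation}
Since $0=\underline h_\infty<h_0<\overline h_\infty=\ip{u_0}{w_0}$, there are $c,C>0$, locally uniform in $\sigma$, with
\begin{equation}
\label{eqn: tails}
\ell_k(v)\le C\rho^k\|v\|-c\rho^{2k}.
\end{equation}
Also $\ell_k(v)\to0$ as $k\to+\infty$. Hence $h$ is finite and convex, and $h\ge h(0)=0$. From $\ell_{k+1}(\rho Uv)=\rho^2\ell_k(v)$ we get $h(\rho Uv)=\rho^2h(v)$.

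The inequality $h_0<\overline h_n$ says that $\ell_0(w_n)<h_n$. The inequality $h_0>\underline h_l$ says that $\ell_l(w_0)<h_0$. Shifting indices gives
\begin{equation}
\label{eqn: strict}
\ell_j(w_k)<h_k=\ell_k(w_k)\qquad(j\ne k).
\end{equation}
Thus $u_k\in\partial h(w_k)$, and we take $f_\sigma=f^h$ from Lemma~\ref{lem: envelope}.

By \eqref{eqn: tails}, the functions $\max\{0,\max_{|k|\le N}\ell_k\}$ converge to $h$ as $N\to\infty$, uniformly on bounded sets and locally uniformly in $\sigma$. Each is continuous in $\sigma$, which proves continuity. The remaining claims follow from the formulas.
\end{proof}

\subsection{Spirals of every intermediate rate}

A \emph{design} is a pair $(U,\phi)$, with $U$ diagonal unitary on $\C^J$ and $\phi\in\C^J$. Given a recursion and a rate $\rho$, it generates the spiral with
\[
y_0=Q(\rho U)\phi,\qquad g_0=-P(\rho U)\phi .
\]
This spiral satisfies $P(E)y+Q(E)g=0$, and it has $w_0=\chi_L(\rho U)\phi$ and $u_0=-\chi_\mu(\rho U)\phi$. If its margin is positive, it is therefore a trajectory of the recursion on $f_\sigma$.

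\begin{theorem}
\label{thm: spiral}
Fix a linear recursion and $\lambda\in(\mu,L)$. For every $\rho>0$ with $R_\lambda\le\rho<\min\{1,R\}$, some design generates a spiral of rate $\rho$ with positive margin.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: spiral}]
Suppose that no design does. We prove in four steps that $R\le\rho$.

\medskip\noindent(\textbf{1}) \textbf{A multiplier.}
For $|\xi|=1$, define a continuous function on $\mathcal N^2$ by
\[
K_\xi(n,l)=\re\big[M_{n,l}(\xi)\chi_L(\rho\xi)\overline{\chi_\mu(\rho\xi)}\big].
\]
The design with $U=\operatorname{diag}(\xi_j)$ has margin $-\max_{n,l}\sum_j|\phi_j|^2K_{\xi_j}(n,l)$. Hence the convex hull of the $K_\xi$ does not meet the open cone of strictly negative functions in $C(\mathcal N^2)$. By the Hahn--Banach and Riesz theorems, there are weights $\pi_{n,l}\ge0$ with sum $1$ such that $M=\sum\pi_{n,l}M_{n,l}$ satisfies
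\begin{equation}
\label{eqn: certificate}
\re\big[M(\xi)\chi_L(\rho\xi)\overline{\chi_\mu(\rho\xi)}\big]\ge0\qquad(|\xi|=1).
\end{equation}

Put $N(\zeta)=M(1/\zeta)$ for $|\zeta|=1$. Its Fourier coefficients are real and absolutely summable, and $\re N>0$ by \eqref{eqn: positive}. By the Wiener--L\'evy theorem, the principal logarithm $\log N=\sum_{j\in\Z}t_j\zeta^j$ also has real, absolutely summable coefficients. Set
\[
N_\pm(\zeta)=\exp\Big(\frac{t_0}2+\sum_{j\ge1}t_{\pm j}\zeta^j\Big).
\]
These functions and their reciprocals are absolutely convergent power series on the closed unit disc. They satisfy $N=N_+\overline{N_-}$ on the circle, and $N_+(0)=N_-(0)$.

We identify a sequence $(x_k)$ with the series $\sum_k x_k\zeta^k$ and write $\hat x_k=\rho^{-k}x_k$. Let $\Pi_K$ set the terms with $k>K$ to zero. Norms and inner products of sequences are those of $\ell^2$. For a bounded analytic function $G$ on the disc and a sequence supported on $k\ge0$,
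\begin{equation}
\label{eqn: causal}
\Pi_KGx=\Pi_KG\,\Pi_Kx,\qquad \|\Pi_KGx\|\le\sup|G|\cdot\|\Pi_Kx\| .
\end{equation}

\medskip\noindent(\textbf{2}) \textbf{An inequality from convexity.}
Let $f\in\cS(\R^d)$, and let $(y_k)_{k\in\Z}$ be any points with $\hat y\in\ell^2$. Put $g_k=\nabla f(y_k)$ and $\Sigma=\sum_k\rho^{-2k}H(y_k)<\infty$. Multiplying \eqref{eqn: fundamental} by $\rho^{-2k}$ and summing gives
\begin{align*}
\sum_k\ip{\hat u_k}{\hat w_k-\rho^n\hat w_{k+n}}&\ge(1-\rho^{2n})\Sigma,\\
\sum_k\ip{\hat u_k}{\rho^l\hat w_{k-l}-\rho^{2l}\hat w_k}&\le(1-\rho^{2l})\Sigma .
\end{align*}
For $n=\infty$ or $l=\infty$, these follow from $0\le H(y_k)\le\ip{u_k}{w_k}$. Eliminating $\Sigma$ and averaging with $\pi$ yields
\begin{equation}
\label{eqn: soft}
\ip{N_-\hat u}{N_+\hat w}=\ip{\hat u}{N\hat w}\ge0 .
\end{equation}

Now let $(y_k)_{k\ge0}$ be arbitrary, with $y_k=0$ for $k<0$. Put $V=N_-\hat u$ and $W=N_+\hat w$. We claim that
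\begin{equation}
\label{eqn: hard}
\|\Pi_K(W-V)\|\le\|\Pi_K(W+V)\|\qquad(K\ge0).
\end{equation}
To prove this, first replace $L$ by $L'>L$ in the definition of $w$. Then \eqref{eqn: soft} still holds, and $y\mapsto L'y-\nabla f(y)$ is a bi-Lipschitz bijection fixing $0$. The sequence $\hat w'=N_+^{-1}\Pi_KW$ belongs to $\ell^2$ and agrees with $\hat w$ up to index $K$. It therefore comes from points $y'_k$ with $\hat y'\in\ell^2$ and $y'_k=y_k$ for $k\le K$. Applying \eqref{eqn: soft} to these points and using \eqref{eqn: causal}, we obtain
\[
0\le\ip{N_-\hat u'}{\Pi_KW}=\ip{\Pi_KV}{\Pi_KW}.
\]
Letting $L'\downarrow L$ in this finite sum proves \eqref{eqn: hard}.

\medskip\noindent(\textbf{3}) \textbf{An inequality from the recursion.}
Let $D$ be the monic greatest common divisor of $\chi_\mu$ and $\chi_L$. It divides every $\chi_t$. Write $\chi_t=D\tilde\chi_t$, let $m'=m-\deg D$, and set
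\[
c_t(\zeta)=(\zeta/\rho)^{m'}\tilde\chi_t(\rho/\zeta),\qquad A=\frac{c_\mu}{N_+},\qquad B=\frac{c_L}{N_-}.
\]
Each $c_t$ is a polynomial with $c_t(0)=1$, so $A(0)=B(0)$. On the unit circle, $A$ and $B$ have no common zero, and $B\overline A=Nc_L\overline{c_\mu}/|N|^2$. Since $D$ has finitely many zeros, \eqref{eqn: certificate} and continuity give
\begin{equation}
\label{eqn: AB}
\re(B\overline A)\ge0\qquad(|\zeta|=1).
\end{equation}

It follows that $aA+bB\ne0$ on the circle whenever $a>0$ and $\re b>0$. Indeed, at a zero we would have $A\ne0$ and $B\overline A=-a|A|^2/b$, contradicting \eqref{eqn: AB}. With $\tau=\frac{\lambda-\mu}{L-\mu}\in(0,1)$, we have
\[
\frac{c_\lambda}{N_+}=(1-\tau)A+\tau\frac{N_-}{N_+}B,\qquad \re\frac{N_-}{N_+}=\frac{\re N}{|N_+|^2}>0 .
\]
Hence the linear homotopy from $c_\lambda/N_+$ to $A+B$ has no zero on the circle. Because $R_\lambda\le\rho$, the polynomial $c_\lambda$ has no zero in the open disc. By the argument principle, $A+B$ has no zero in the closed disc.

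The function $S=(A-B)/(A+B)$ is thus analytic in the disc. It satisfies $S(0)=0$, and $|S|\le1$ by \eqref{eqn: AB} and the maximum principle. Schwarz's lemma gives $|S(\zeta)/\zeta|\le1$, so
\begin{equation}
\label{eqn: delay}
\|\Pi_KSx\|\le\|\Pi_{K-1}x\|
\end{equation}
for every sequence supported on $k\ge0$.

\medskip\noindent(\textbf{4}) \textbf{The rate.}
Take any trajectory with $\max_{0\le i<m}\|y_i\|=1$, extended by zero to $k<0$. Below, $C$ denotes constants independent of $d$, $f$ and the trajectory. By \eqref{eqn: recursion-uw}, the sequence $e=\tilde\chi_\mu(E)w+\tilde\chi_L(E)u$ satisfies $(D(E)e)_k=0$ for $k\ge0$. Its first $\deg D$ terms are bounded by $C$, and the roots of $D$ have modulus at most $R_\lambda\le\rho$. Thus $\|e_k\|\le C(k+1)^m\rho^k$.

The sequence $v=c_\mu\hat w+c_L\hat u=AW+BV$ has $v_k=\rho^{-k}e_{k-m'}$ for $k\ge m'$, and its earlier terms are bounded by $C$. Hence $\|\Pi_Kv\|\le C(K+1)^{m+1}$. Moreover,
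\[
W+V=-S(W-V)+\frac{2}{A+B}\,v .
\]
Applying \eqref{eqn: delay}, \eqref{eqn: hard} and \eqref{eqn: causal}, we find
\[
\|\Pi_K(W+V)\|\le\|\Pi_{K-1}(W+V)\|+C(K+1)^{m+1}.
\]
Summing and using \eqref{eqn: hard} once more gives $\|\Pi_KW\|+\|\Pi_KV\|\le C(K+1)^{m+2}$. Since $1/N_\pm$ are bounded, the same estimate holds for $\hat w$ and $\hat u$. Therefore $\|y_k\|\le C(k+1)^{m+2}\rho^k$. The class is invariant under scaling, so $R\le\rho$, a contradiction.
\end{proof}

\section{Monotonicity, adaptation and linear convergence}
\label{sec: adaptive}

\subsection{Constant coefficients are optimal in the worst case}

We now join the spirals of Theorem~\ref{thm: spiral} over the parameter set.

\begin{theorem}
\label{thm: lock}
Fix a family, $\lambda\in(\mu,L)$ and $0<\rho_0<R_\star$. There is a dimension $d$ with the following property. For every adaptive rule, there are $\theta\in\Theta$, $f\in\cS(\R^d)$, an orthogonal matrix $U$ and $y_0\ne0$ such that, with $\rho=\max\{\rho_0,R_\lambda(\theta)\}$,
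\[
\theta_k=\theta,\qquad y_k=(\rho U)^ky_0\qquad(k\in\Z)
\]
is a run of the adaptive method on $f$, and $f(\rho Ux)=\rho^2f(x)$ for all $x$. Along this run, every monitor is multiplied by exactly $\rho^2$ at each step.

If $\lambda$ satisfies \eqref{eqn: H}, the rule need only be defined and continuous on \emph{descending} states, that is, those with $0<f(y_k)<\dots<f(y_{k-m+1})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: lock}]
The function $\rho(\theta)=\max\{\rho_0,R_\lambda(\theta)\}$ is continuous, and $\Theta_0=\{\theta:R_\lambda(\theta)\le\rho_0\}$ is compact. Fix $\rho_0<\rho_1<\rho_2<1$.

\medskip\noindent(\textbf{1}) \textbf{Finitely many designs.}
For each $\theta\in\Theta_0$, Theorem~\ref{thm: spiral} gives a design with positive margin at rate $\rho_0$. The margin of a fixed design, computed with the recursion $\theta$ at rate $\rho(\theta)$, is continuous on $\{\theta:\rho(\theta)<1\}$. By compactness, there are finitely many designs, with margins $\delta_j(\theta)$, such that some $\delta_j$ is positive at each point of $\Theta_0$. Give design $j$ the continuous weight
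\[
\omega_j(\theta)=\delta_j(\theta)_+\,\big(\rho_1-\rho(\theta)\big)_+ ,
\]
understood as zero when $\rho(\theta)\ge\rho_1$.

\medskip\noindent(\textbf{2}) \textbf{An instance for each parameter.}
Fix $0<\varepsilon<\rho_0$. Let $\zeta_1,\dots,\zeta_m$ be the roots of $\chi_\lambda$ for the parameter $\theta$, with multiplicity. Form the direct sum of the weighted spirals from step (\textbf{1}), and append one complex coordinate for each root. In coordinate $i$, let $U$ act by $\zeta_i/|\zeta_i|$, or by $1$ if $\zeta_i=0$. Let the components of $y_0$ and $g_0$ there be $\kappa_i$ and $\lambda\kappa_i$, where
\[
\kappa_i=\Big(1-\frac{\rho(\theta)-|\zeta_i|}{\varepsilon}\Big)_+\in[0,1].
\]
The total real dimension $d$ does not depend on $\theta$, $\varepsilon$ or the rule. Set $y_k=(\rho(\theta)U)^ky_0$ and $g_k=(\rho(\theta)U)^kg_0$. By construction,
\begin{equation}
\label{eqn: nondegenerate}
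\theta\in\Theta_0\quad\text{or}\quad\max_i\kappa_i=1 .
\end{equation}
When $\rho(\theta)<1$, properties (\textbf{a}) and (\textbf{b}) show that the resulting spiral $\sigma$ has positive margin. In all cases $y_0\ne0$.

Let $\tau:\R\to[0,1]$ be continuous, equal to $0$ up to $\rho_1$ and to $1$ from $\rho_2$ on. Define
\[
f=\big(1-\tau(\rho(\theta))\big)f_\sigma+\tau(\rho(\theta))\,q_\lambda ,
\]
which means $f=q_\lambda$ when $\rho(\theta)\ge\rho_2$. If $\tau(\rho(\theta))>0$, all weights $\omega_j$ vanish, so $g_k=\lambda y_k$. Hence in every case
\begin{equation}
\label{eqn: instance}
f\in\cS(\R^d),\qquad\nabla f(y_k)=g_k,\qquad f_{\rho(\theta)U}=f .
\end{equation}

\medskip\noindent(\textbf{3}) \textbf{A fixed point.}
Put $\Gamma_\varepsilon(\theta)=\Psi(\theta,f,Y_0)$. Reordering the roots permutes coordinates, so by invariance it does not change $\Gamma_\varepsilon$. Along any convergent sequence of parameters, the roots can be ordered so that they converge. The rotation attached to a root near zero is irrelevant, since its amplitude $\kappa_i$ vanishes. Lemma~\ref{lem: realize} therefore shows that $\Gamma_\varepsilon:\Theta\to\Theta$ is continuous. By Brouwer's theorem, it has a fixed point $\theta_\varepsilon$.

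\medskip\noindent(\textbf{4}) \textbf{Passing to an exact run.}
Let $\varepsilon\to0$ along a sequence for which the fixed points, roots, rotations and amplitudes converge. Denote the limits by the same letters. The condition \eqref{eqn: nondegenerate} is closed. So $y_0\ne0$ in the limit, and the limiting spiral has positive margin if $\rho(\theta)<1$. By Lemma~\ref{lem: realize}, the objectives converge to a function $f$ satisfying \eqref{eqn: instance}. Continuity of the rule gives $\Psi(\theta,f,Y_0)=\theta$.

The design coordinates satisfy $P(E)y+Q(E)g=0$. If a limiting amplitude $\kappa_i$ is nonzero, then $|\zeta_i|=\rho(\theta)$. That coordinate of $y_k$ is then $\kappa_i\zeta_i^k$, and it satisfies the recursion because $\chi_\lambda(\zeta_i)=0$. Thus $(y_k)$ is a trajectory of the recursion $\theta$ on $f$.

Let $T=\rho(\theta)U$. Since $f_T=f$ and $Y_k=T^kY_0$, invariance gives $\Psi(\theta,f,Y_k)=\theta$ for all $k$. It also gives the claim on monitors. Finally, under \eqref{eqn: H} we have $\rho(\cdot)<1$ on $\Theta$, so the rule was evaluated only at descending states.
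\end{proof}

The main result follows.

\begin{theorem}
\label{thm: main}
For any family, every adaptive method has worst-case rate at least $R_\star$. Under \eqref{eqn: H}, so does every safeguarded version of it. If $R_\star<1$, constant rules without safeguards come arbitrarily close to this bound.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
For any $0<\rho_0<R_\star$, the run in Theorem~\ref{thm: lock} has $\|y_k\|=\rho^k\|y_0\|$ with $\rho\ge\rho_0$. Under \eqref{eqn: H}, we have $\rho<1$, so no monitor increases and every safeguarded version follows the same run. Conversely, the constant rule $\theta$ has worst-case rate at most $R(\theta)$.
\end{proof}

None of the following three hypotheses can be dropped. Periodic step-size schedules beat every constant step size \citep{altschuler}, and a schedule of period $p$ is produced from any initial parameter by the counter $\theta\mapsto(\lfloor\theta\rfloor+1)\bmod p$ on $[0,p-1]$. So \emph{continuity} is needed. A continuous map that agrees with this counter on the integers produces the same schedule from $\theta=0$. So the \emph{freedom of initialization} is needed. Finally, gradient descent with a step size above $2/\mu$ increases the objective at once, after which a safeguard may switch to any method. So the statement on safeguards fails without \eqref{eqn: H}.

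Discontinuous rules are nevertheless covered when their analysis rests on a convex Lyapunov function.

\begin{corollary}
\label{cor: lyapunov}
Let the coefficients of a family be affine in $\theta$, and let $Y^+(\theta)$ be the state that follows $Y$. Let $\mathcal V(f,Y)$ be a continuous monitor that is convex in the newest iterate and positive on states with nonzero entries. Suppose that, for some $\gamma\in(0,1)$,
\[
\min_{\theta\in\Theta}\mathcal V\big(f,Y^+(\theta)\big)\le\gamma^2\,\mathcal V(f,Y)\qquad\text{for all }d,f,Y.
\]
Then $\inf_\theta R(\theta)\le\gamma$.
\end{corollary}

\begin{proof}
Otherwise choose $\gamma<\rho_0<R_\star$. The function $\Lambda(\theta')=\mathcal V(f,Y^+(\theta'))/\mathcal V(f,Y)$ is convex. Hence
\[
\Psi(\theta,f,Y)=\operatorname*{arg\,min}_{\theta'\in\Theta}\big\{\Lambda(\theta')+\|\theta'-\theta\|^2\big\}
\]
is single-valued, continuous and invariant. On the run of Theorem~\ref{thm: lock}, $\theta$ is a fixed point of this proximal map, so it minimizes $\Lambda$. Thus $\rho_0^2\le\rho^2=\Lambda(\theta)\le\gamma^2$, a contradiction.
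\end{proof}

\subsection{Step sizes, heavy ball and conjugate gradients}

We use the following result of \citet{goujaud}. There is an absolute constant $C_0$ such that, for all $0<\mu<L$ and all $(\alpha,\beta)$, the method \eqref{eqn: hb} either has worst-case rate at least $1-C_0\mu/L$ on the quadratics in the class, or fails to converge for some function in the class and some initial state. In our notation, $R(\alpha,\beta)\ge1-C_0\mu/L$.

\begin{corollary}
\label{cor: hb}
Let the coefficients be chosen by an adaptive rule in the sense of Definition~\ref{defn: rule}.
\begin{itemize}
\item[(\textbf{1})] Gradient descent has worst-case rate at least $\frac{L-\mu}{L+\mu}$.
\item[(\textbf{2})] The heavy-ball method has worst-case rate at least $1-C_0\mu/L$.
\end{itemize}
Both bounds hold for all safeguarded versions if every parameter has $|\beta|<1$ and $0<\alpha<2(1+\beta)/\mu$, where $\beta=0$ in (\textbf{1}). In that case the rule need only be continuous on descending states.
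\end{corollary}

\begin{proof}
For gradient descent, $R\ge\max\{|1-\alpha\mu|,|1-\alpha L|\}\ge\frac{L-\mu}{L+\mu}$. The stated inequalities on $(\alpha,\beta)$ mean that $R_\mu<1$, so they imply \eqref{eqn: H}. Apply Theorems~\ref{thm: lock} and~\ref{thm: main}.
\end{proof}

Part (\textbf{1}) includes exact line search and the Polyak and Barzilai--Borwein step sizes. Part (\textbf{2}) shows that continuous tuning of the step size and momentum, even with full knowledge of $f$, cannot replace the gradient correction to which \citet{shi} attribute acceleration.

The fixed point can also enforce conditions that define the coefficients implicitly. A nonlinear conjugate gradient method with exact line search is
\begin{equation}
\label{eqn: cg}
p_k=-g_k+\mathcal B(g_k,g_{k-1},p_{k-1})\,p_{k-1},\qquad y_{k+1}=y_k+\alpha_kp_k,\qquad\ip{g_{k+1}}{p_k}=0 .
\end{equation}

\begin{corollary}
\label{cor: cg}
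Let $\mathcal B(g,g',p)$ be continuous on triples of nonzero vectors and invariant under similarities. Suppose that, for some $\epsilon>0$ and $\beta_0\in[0,1)$ independent of the dimension,
\begin{itemize}
\item[(i)] $\mathcal B(g,g',-g')\ge0$ whenever $\ip g{g'}=0$;
\item[(ii)] $\mathcal B(g,g',p)\le\beta_0$ whenever $\|g-g'\|\le\epsilon\|g'\|$.
\end{itemize}
Then the worst-case rate of \eqref{eqn: cg}, over initial points and initial descent directions, is at least $1-C_0\mu/L$.
\end{corollary}

Condition (ii) is modeled on Property~$(*)$ of \citet{gilbert}. Both conditions hold for the Polak--Ribi\`ere formula $\ip g{g-g'}/\|g'\|^2$, for its positive part, and for any continuous invariant formula with values in $[0,\beta_0]$.

\begin{proof}
Choose $\bar\beta\in(\beta_0,1)$ with $(L/\mu)\sqrt{1-\bar\beta}\le\epsilon$. Consider the heavy-ball family on
\[
\Theta=[\underline\alpha,\bar\alpha]\times[0,\bar\beta],\qquad\underline\alpha=\frac{(1-\sqrt{\bar\beta})^2}{L},\qquad\bar\alpha=\frac3{2\mu}.
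\]
It satisfies \eqref{eqn: H}. On descending states, put $p_{k-1}=(y_k-y_{k-1})/\alpha$, and let the rule be the projection onto $\Theta$ of
\[
\Big(\alpha-\frac{\ip{g_k}{p_{k-1}}}{\|g_k\|^2},\ \ \mathcal B(g_k,g_{k-1},p_{k-1})\Big).
\]
For $0<\rho_0<R_\star$, Theorem~\ref{thm: lock} gives a spiral run with constant $(\alpha,\beta)$, rate $\rho\ge\rho_0$ and $p_k=-g_k+\beta p_{k-1}$. The roots of $\chi_\lambda$ have product $\beta$, so $\rho^2\ge\beta$. We show that the projection is inactive, which makes this a run of \eqref{eqn: cg}. The sign of $\ip{g_k}{p_{k-1}}$ does not depend on $k$.

If it is negative, then $\alpha=\bar\alpha$ and $\|p_k\|\ge\|g_k\|$. Strong convexity gives
\[
\mu\alpha\|p_k\|^2\le\ip{g_{k+1}-g_k}{p_k}<\|g_k\|\|p_k\|\le\|p_k\|^2,
\]
contradicting $\bar\alpha>1/\mu$.

If it is positive, then $\alpha=\underline\alpha$. We have
\[
\rho\|p_k-p_{k-1}\|=\|p_{k+1}-p_k\|\le L\alpha\rho\|p_{k-1}\|+\beta\|p_k-p_{k-1}\|.
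\]
Since $\beta/\rho\le\sqrt{\bar\beta}$, this gives $\|p_k-p_{k-1}\|\le(1-\sqrt{\bar\beta})\|p_{k-1}\|\le(1-\beta)\|p_{k-1}\|$. But $g_k=-(1-\beta)p_{k-1}-(p_k-p_{k-1})$, so $\ip{g_k}{p_{k-1}}\le0$, again a contradiction. Thus the line search is exact, and $\ip{g_k}{p_k}=-\|g_k\|^2<0$.

If $\beta=0$, then $p_{k-1}=-g_{k-1}$, and (i) forces $\mathcal B=0$. If $\beta=\bar\beta$, exact line search and strong convexity give
\[
\frac\mu2\|y_k-y_{k-1}\|^2\le f(y_{k-1})-f(y_k)=(1-\rho^2)f(y_{k-1})\le\frac{1-\bar\beta}{2\mu}\|g_{k-1}\|^2 .
\]
Then $\|g_k-g_{k-1}\|\le\epsilon\|g_{k-1}\|$, and (ii) gives $\mathcal B<\bar\beta$, a contradiction. Hence $\mathcal B=\beta$. Letting $\rho_0\uparrow R_\star$ completes the proof.
\end{proof}

\section{Monotonicity when starting from rest}
\label{sec: rest}

Momentum methods are usually started from rest: $y_{-1}=y_0$ in \eqref{eqn: hb}, and $x_0=y_0$ in \eqref{eqn: nag}. For constant coefficients, we now lead such a start into a slow spiral without triggering the usual tests.

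\subsection{Reaching a spiral monotonically}

\begin{theorem}
\label{thm: rest}
Fix a recursion with $P$ and $Q$ coprime, and let $0<s\le1/L$. Suppose that, for some $\lambda\in(\mu,L)$, it has a scalar trajectory $\eta_0>\eta_1>\dots>0$ on $q_\lambda$ with $\eta_{k+1}/\eta_k\to R_\lambda\in(0,1)$. Let $R_\lambda\le\rho<\min\{1,R\}$. Then there are $d$, $f\in\cS(\R^d)$ and a trajectory on $f$ such that:
\begin{itemize}
\item[(i)] $y_k=\eta_ke_1$ and $g_k=\lambda y_k$ for $0\le k<m$, where $e_1$ is the first basis vector;
\item[(ii)] $f(y_k)$, $f(y_k-sg_k)$, $\|g_k\|$ and $\|y_k\|$ decrease strictly from $k=0$ on;
\item[(iii)] $\|y_{k+1}\|=\rho\|y_k\|$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: rest}]
We move slowly along a path of spirals with positive margin.

\medskip\noindent(\textbf{1}) \textbf{A path of spirals.}
The ratio limit shows that $R_\lambda$ is a root of $\chi_\lambda$, so $Q(R_\lambda)\ne0$. At rate $R_\lambda$, the scalar design with $U_0=1$ and $\phi_0=1/Q(R_\lambda)$ generates $(y_0,g_0)=(1,\lambda)$. Its margin is positive by (\textbf{a}). For this spiral, the value $h_0$ in Lemma~\ref{lem: realize} is $\frac12\ip{u_0}{w_0}$, because
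\[
\min_n\overline h_n=\frac{\ip{u_0}{w_0}}{1+R_\lambda},\qquad\max_l\underline h_l=\frac{R_\lambda\ip{u_0}{w_0}}{1+R_\lambda}.
\]
Put $\rho(t)=(1-t)R_\lambda+t\rho$ for $t\in[0,1]$. By Theorem~\ref{thm: spiral} and compactness, there are finitely many further designs $(U_j,\phi_j)$ such that, for each $t$, one of them has positive margin at rate $\rho(t)$. Write $\delta_j(t)$ for the margins, and set
\[
U=U_0\oplus U_1\oplus\cdots,\qquad
\phi(t)=\Big(\frac{\delta_0(t)_+}{\delta_0(0)}\phi_0,\ t\,\delta_1(t)_+\phi_1,\ t\,\delta_2(t)_+\phi_2,\dots\Big).
\]
By (\textbf{b}), the design $(U,\phi(t))$ generates at rate $\rho(t)$ a spiral $\sigma(t)$ with positive margin. Let $h_0(t)$ be its value from Lemma~\ref{lem: realize}. All these objects are continuous in $t$.

\medskip\noindent(\textbf{2}) \textbf{The trajectory.}
Choose a real polynomial $G$ with $QG\equiv1$ modulo $\chi_\lambda$, and let $\psi=G(E)\eta$. Then $Q(E)\psi=\eta$, $-P(E)\psi=\lambda\eta$ and $\psi_k/\eta_k\to\phi_0$. For a large integer $K$, put $t_k=\min\{1,(k-K)_+/K\}$. Define scales by $\nu_k=\eta_k$ for $k\le K$ and $\nu_{k+1}=\rho(t_k)\nu_k$ for $k\ge K$. Set
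\[
\varphi_k=\begin{cases}\psi_ke_1,&k\le K,\\ \nu_kU^k\phi(t_k),&k>K,\end{cases}
\qquad y=Q(E)\varphi,\qquad g=-P(E)\varphi .
\]
These sequences satisfy $P(E)y+Q(E)g=0$ and (iii). They equal the quadratic data $(\eta_ke_1,\lambda\eta_ke_1)$ for $k\le K-m$, which gives (i). Put $h_k=\frac12\ip{u_k}{w_k}$ for $k\le K$ and $h_k=\nu_k^2h_0(t_k)$ for $k>K$. Define $\ell_k$ and $h$ by \eqref{eqn: pieces}, with $k\ge0$.

\medskip\noindent(\textbf{3}) \textbf{Compactness.}
Every sequence of pairs $(K,i)$ with $K\to\infty$ has a subsequence of one of two types.
\begin{itemize}
\item[(I)] The index $i$ is constant. Then the data at each fixed index are eventually the quadratic data.
\item[(II)] We have $i\to\infty$ and $t_i\to t$. Then, for each fixed $n\in\Z$, the rescaled data
\[
\big(\nu_i^{-1}U^{-i}w_{i+n},\ \nu_i^{-1}U^{-i}u_{i+n},\ \nu_i^{-2}h_{i+n}\big)
\]
converge to the data of $\sigma(t)$ at index $n$.
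\end{itemize}
The convergence in (II) holds because $|t_{k+1}-t_k|\le1/K$, while $\nu_{k+1}/\nu_k-\rho(t_k)$ and $\varphi_k/\nu_k-U^k\phi(t_k)$ tend to zero as $k\to\infty$, uniformly in $K$.

In both types of limit, the value at each index lies strictly between $0$ and the corresponding $\ip uw$. Arguing by contradiction, we obtain $c,C>0$ such that, for all large $K$ and all $k$,
\begin{equation}
\label{eqn: uniform}
\|u_k\|+\|w_k\|\le C\nu_k,\qquad c\nu_k^2\le h_k\le\ip{u_k}{w_k}-c\nu_k^2 .
\end{equation}
Also $\nu_{k+1}\le\bar\rho\nu_k$, where $\bar\rho=\max\{\rho,\sup_k\eta_{k+1}/\eta_k\}<1$.

\medskip\noindent(\textbf{4}) \textbf{Interpolation and monotonicity.}
We claim that \eqref{eqn: strict} holds for large $K$. Otherwise, along a sequence $K\to\infty$, it fails in one of the two orders for some indices $i<j$. If $j-i\to\infty$, then $\nu_j/\nu_i\to0$. By \eqref{eqn: uniform}, both $\ell_i(w_j)-h_j$ and $\ell_j(w_i)-h_i$ are then at most $(-c+o(1))\nu_i^2$, a contradiction. So we may assume that $j-i$ is constant. In type (I), both differences eventually equal $-\frac12\ip{u_i-u_j}{w_i-w_j}<0$. In type (II), their rescaled limits are negative by \eqref{eqn: strict} for $\sigma(t)$. This proves the claim.

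As in Lemma~\ref{lem: realize}, $h$ is finite and $h\ge h(0)=0$. Hence $f=f^h$ belongs to the class and has $\nabla f(y_k)=g_k$.

Suppose that (ii) fails between $i$ and $i+1$ along a sequence $K\to\infty$. In type (I), the points involved move strictly toward $0$ along a ray, and $g_k=\lambda y_k$ there, so (ii) holds. In type (II), \eqref{eqn: uniform} gives the analogue of \eqref{eqn: tails} with $\nu_{i+n}/\nu_i$ in place of $\rho^n$. The truncation argument of Lemma~\ref{lem: realize} then shows that the rescaled objectives converge to $f_{\sigma(t)}$. On that spiral all four quantities are positive. For the second one, this follows from $\ip{u_0}{w_0}>0$ and
\[
(L-\mu)(y_0-sg_0)=(1-s\mu)w_0+(1-sL)u_0 .
\]
Their consecutive ratios therefore tend to $\rho(t)$ or $\rho(t)^2$, which are less than $1$. This contradiction proves (ii).
\end{proof}

\begin{corollary}
\label{cor: rest}
Let $0<\beta<1$ and $0<s\le1/L$. Consider either the heavy-ball method with $0<\alpha\mu<(1-\sqrt\beta)^2$, or the method \eqref{eqn: nag} with constant momentum $\beta<\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}$. Any algorithm that starts from rest, and follows this method until one of the four quantities in Theorem~\ref{thm: rest}(ii) increases, has worst-case rate at least $\min\{1,R\}$.
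\end{corollary}

\begin{proof}
Here $P=(z-1)(z-\beta)$, while $Q=\alpha z$ or $Q=s((1+\beta)z-\beta)$. So $P$ and $Q$ are coprime. For $\lambda$ slightly above $\mu$, the hypotheses give real roots $0<\zeta_2\le\zeta_1<1$ of $\chi_\lambda$. Consider the scalar solution whose first two terms are equal and positive. Its consecutive ratios start at $1$ and follow the map $\tau\mapsto\zeta_1+\zeta_2-\zeta_1\zeta_2/\tau$, so they decrease strictly to $\zeta_1$. This solution is the sequence $(y_k)_{k\ge-1}$ of \eqref{eqn: hb}. It is also the sequence $(x_k)_{k\ge-1}$ of \eqref{eqn: nag} with $x_{-1}=x_0$, and there $y_k=x_{k+1}/(1-s\lambda)$.

If $R=R_\lambda$, this quadratic run proves the claim. Otherwise apply Theorem~\ref{thm: rest} and let $\rho\uparrow\min\{1,R\}$. By (i), the resulting trajectories start from rest.
\end{proof}

For example, \citet{lessard} found a cycle of \eqref{eqn: hb} with $\alpha=1/9$ and $\beta=4/9$ on a function with $\mu=1$ and $L=25$. Keep these coefficients and $L$, and take any $\mu<1$. Then there are runs from rest with rates arbitrarily close to $1$, along which the objective, the gradient norm and the distance to the minimizer all decrease at every step.

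\subsection{The rate of M-NAG-SC}

A safeguard can also make the worst case much slower. Without the comparison step, \eqref{eqn: nag} with $\beta=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}$ satisfies $f(x_k)\le L\|x_0\|^2(1-\sqrt{\mu s})^k$ for $0<s\le1/L$ \citep{nesterov18}. The next result shows that \texttt{M-NAG-SC} has no bound of this kind.

\begin{proposition}
\label{prop: sc}
Let $0<s\le1/L$ and $\bar\lambda\in(\mu,L)$. There is $c>0$ such that, for every large $N$ and some $\lambda\in[\mu,\bar\lambda]$ depending on $N$, \texttt{M-NAG-SC} on the scalar function $q_\lambda$ with $x_0=y_0=1$ has $x_N=c(1-s\bar\lambda)^N$. Hence no bound $\|x_N\|\le C\rho^N\|x_0\|$ with $\rho<1-\mu s$ holds uniformly over the class.
\end{proposition}

\begin{proof}
Let $x_k(\lambda)$ be the iterates without the comparison step. At $\lambda=\mu$, the polynomial $\chi_\lambda$ has a double root in $(0,1)$, so all iterates are positive by the ratio argument above. At $\bar\lambda$ its roots are not real, so $x_{K'}(\bar\lambda)\le0$ for some $K'$. Let $\lambda_*\in(\mu,\bar\lambda]$ be the first value at which $\min_{k\le K'}x_k(\lambda)$ vanishes. Let $K$ be the first index with $x_K(\lambda_*)=0$.

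For $\mu\le\lambda<\lambda_*$, the iterates $x_0,\dots,x_K$ are positive. They decrease, since $x_k\le x_{k-1}$ implies $y_k\le x_k$ and hence $x_{k+1}<x_k$. So the first $K$ steps are accepted. As $\lambda\uparrow\lambda_*$, we have $x_K\to0$ and $y_K\to-\beta x_{K-1}(\lambda_*)\ne0$. Choose $c>0$ with $|y_K|\ge2c$ on a left neighborhood of $\lambda_*$. For large $N$, some $\lambda$ in this neighborhood has $x_K=c(1-s\bar\lambda)^N$.

A rejected step sets $x_{k+1}=x_k$ and $y_{k+1}=z_k=(1-s\lambda)y_k$. By induction, $|z_k|\ge2c(1-s\bar\lambda)^N>x_K$ for $K\le k<N$. All these steps are therefore rejected, and $x_N=x_K$. The last claim follows by letting $\bar\lambda\downarrow\mu$.
\end{proof}

This concerns the coefficient $\gamma_k=1$ used by \citet{fushi}. An accelerated monotone variant with a different coefficient appears in \citet[Appendix~B]{chambolle}.

\section{Conclusion and future work}
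\label{sec: conclusion}

The worst-case rate of a convergent linear recursion is approached by trajectories along which every invariant homogeneous measure of error decays geometrically. Monotonicity tests cannot detect these trajectories, and a continuous invariant rule can be held at constant coefficients on one of them. Over arbitrary initial states, and under \eqref{eqn: H} when safeguards are present, the best linear rate of a family is therefore already determined by its constant members. Any improvement in that rate must use something outside this model, such as a different recursion, a counter, a prescribed initialization, or a test of another kind.

Several questions remain. Gradient and speed restart do not wait for a monitor to increase, so our theorems do not cover them. The momentum $k/(k+r+1)$ of \texttt{M-NAG} can be generated by a continuous rule on $[0,1]$, but the only fixed point is $1$, so Theorem~\ref{thm: lock} describes only the limiting recursion. Our lower bounds pass to composite problems by taking the nonsmooth term to be zero. Whether constant coefficients are also optimal over the whole composite class, the setting of \texttt{M-FISTA}, is left open.

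\end{document}
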